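# ON THE NUMBER OF STEPS NEEDED BY SEQUENTIAL ESTIMATORS OF A MULTIPLE COMPONENT CHIRP SIGNAL

Claude

*Autonomous unpublished manuscript*

**Abstract:** A sum of $p$ chirps is usually estimated by maximising a periodogram-type function, subtracting the fitted chirp and repeating. Grover, Kundu and Mitra (2018) state that $p$ such steps recover the signal in large samples, provided the components are distinct and have distinct powers. This is true for almost all parameters. We determine, within a factor of $1.11$, what can be guaranteed for all signals whose frequency rates are irrational multiples of $\pi$. Under stationary linear noise, the fraction of the power left unexplained after $Kp$ steps is asymptotically at most $1.03(1+3K)^{-\tau}$, where $\tau=0.3655\ldots$. For every $K$ we construct an identifiable signal satisfying their assumptions, with $p$ depending on $K$, for which this fraction is at least $(1+3.64K)^{-\tau}$. None of its components is found in these $Kp$ steps. Its frequency rates differ by rational multiples of $\pi$. The same results hold for sequential least squares with a sufficiently large bound on the amplitudes.

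**Key Words and Phrases:** Chirp signals, approximate least squares estimators, sequential procedure, matching pursuit, Gauss sums, lower bound.

## 1 Introduction

The subject of this paper is the model

$$y(t)=S(t)+X(t),\qquad S(t)=\sum_{j=1}^p\big(A_j\cos(\alpha_jt+\beta_jt^2)+B_j\sin(\alpha_jt+\beta_jt^2)\big),\tag{1}$$

observed at $t=1,\dots,n$. The $j$-th component has *amplitudes* $A_j,B_j$, *frequency* $\alpha_j$ and *frequency rate* $\beta_j$, and $\{X(t)\}$ is stationary noise. The signal is fixed and $n\to\infty$.

Fitting (1) by least squares requires a search in $2p$ non-linear parameters. Lahiri, Kundu and Mitra (2015) therefore computed least squares estimators (LSEs) of one component at a time. Grover, Kundu and Mitra (2018) replaced each fit by the maximisation of a periodogram-type function, which gives the sequential approximate least squares estimators (ALSEs). Similar procedures have since been used for related models; see Mittal et al. (2022) and Shukla et al. (2023).

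Theorems 4–6 of Grover et al. (2018) assume that the pairs $(\alpha_j,\beta_j)$ are distinct and that the powers are strictly ordered. They assert that the first $p$ steps are strongly consistent and that later steps return vanishing amplitudes. The proofs treat distinct chirps as asymptotically orthogonal, by a lemma which has an exceptional set. Chirps whose parameters differ by rational multiples of $\pi$ can be correlated, through a Gauss sum. These correlations are familiar in discrete chirp analysis (Xia, 2000; Applebaum et al., 2009), and they can bias the amplitudes even when $p=2$. One might hope that the results extend to such parameters after a few extra steps, at least when all correlations are small. We show how far this is from the truth.

In the limit, the sequential procedure is a matching pursuit in the sense of Mallat and Zhang (1993). Consider an arbitrary dictionary in a Hilbert space and a target in its convex hull. DeVore and Temlyakov (1996) bounded the squared error after $k$ steps by $k^{-1/3}$. The exponent was improved by Konyagin and Temlyakov (1999), and then to $\tau=0.3655\ldots$ by Sil'nichenko (2004). Temlyakov (2023) gave bounds that also involve the norm of the target, with exponent $1/3$. Following Livshitz and Temlyakov (2003) and Livshits (2009), Klusowski and Siegel (2023) proved that no exponent above $\tau$ is valid. All three lower bounds use dictionaries designed for the purpose, so they say nothing about a prescribed family such as the chirps.

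We prove that chirps attain the exponent $\tau$ itself, when the number of steps is measured as a multiple of the number of components. Our upper and lower bounds differ by less than 11% for every multiple. In particular, the largest fraction of the power that can remain after the prescribed $p$ steps lies between 57% and 63%. The examples belong to a set of measure zero. They also change with the multiple, whereas Klusowski and Siegel obtain one target that is slow at every step.

Section 2 gives the procedure, the assumptions and the upper bound. Section 3 gives the lower bound, which is the main result. The bounds are tabulated in Section 4, and Section 5 concludes. The proofs are in the appendices.

## 2 Main Results for an Arbitrary Chirp Model

For $\xi=(\alpha,\beta)$ write $e_\xi(t)=e^{i(\alpha t+\beta t^2)}$. Let $\langle f,g\rangle_n=n^{-1}\sum_{t=1}^nf(t)\overline{g(t)}$, with norm $\|\cdot\|_n$. Starting from $y^0=y$, the $k$-th step of the sequential ALSE procedure is as follows.

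1. Choose any $\tilde\xi_k=(\tilde\alpha_k,\tilde\beta_k)$ that maximises $|\langle y^{k-1},e_\xi\rangle_n|$ over $[0,\pi]^2$.
2. Put $\tilde A_k-i\tilde B_k=2\langle y^{k-1},e_{\tilde\xi_k}\rangle_n$.
3. Put $y^k(t)=y^{k-1}(t)-\tilde A_k\cos(\tilde\alpha_kt+\tilde\beta_kt^2)-\tilde B_k\sin(\tilde\alpha_kt+\tilde\beta_kt^2)$.

The first three assumptions below are those of Grover et al. (2018).

**Assumption 1.** $X(t)=\sum_{j\in\mathbb Z}a(j)e(t-j)$, where $\sum|a(j)|<\infty$ and the $e(t)$ are i.i.d. with mean zero and finite fourth moment.

**Assumption 2.** The pairs $(\alpha_j,\beta_j)$ are distinct points of $(0,\pi)^2$.

**Assumption 3.** $A_1^2+B_1^2>\dots>A_p^2+B_p^2>0$.

**Assumption 4.** Every $\beta_j/\pi$ is irrational.

Without Assumption 4 the procedure may make no progress. The signal $\cos(\pi t/2+\pi t^2/2)$ takes the values $\pm1$, and in the absence of noise each step only reverses its sign.

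The fitted signal after $k$ steps is $y-y^k$. Define the *unexplained power* and the *total power* by

$$R_n(k)=\|S-(y-y^k)\|_n^2,\qquad P=\max\Big\{\lim_n\|S\|_n^2,\ \tfrac12\sum_{j=1}^p(A_j^2+B_j^2)\Big\}.$$

The two terms in $P$ agree when the components are asymptotically orthogonal and Assumption 4 holds.

Let $\gamma=1.1523\ldots$ be the root in $(1.15,1.16)$ of Sil'nichenko's equation

$$(1+\gamma)^{-1/(2+\gamma)}=1-(1+\gamma)^{-2},\tag{2}$$

and put $\tau=\gamma/(2+\gamma)$.

**Theorem 1.** *Under Assumptions 1, 2 and 4, almost surely, for every $k\ge1$,*

$$\limsup_{n\to\infty}R_n(k)\le1.03\,(1+3k/p)^{-\tau}P.$$

*If also $(\beta_i\pm\beta_j)/\pi$ is irrational for all $i\ne j$ and both signs, then $R_n(p)\to0$ almost surely.*

*Proof.* See Appendix A. ∎

The second assertion covers almost all parameters, and is essentially the result of Grover et al. (2018). The first follows Sil'nichenko's method, with attention to the constants and to the norm of the signal.

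## 3 Main Results for the Least Favourable Chirp Model

Put

$$\psi(K)=\big(1+\gamma(2+\gamma)K\big)^{-\tau},\qquad \gamma(2+\gamma)=3.632\ldots.$$

Since $t+t^2$ is even, a pair $(\alpha,\beta)$ and its *mirror image* $(\pi-\alpha,\pi-\beta)$ describe the same real chirps. The next theorem does not rely on this ambiguity.

**Theorem 2.** *Let $K$ be a positive integer, let $0<\varepsilon<1$, and let $\mathcal O\subset(0,\pi)^2$ be open and non-empty. There are an integer $p$ and a $p$-component signal $S$, satisfying Assumptions 2–4 and with all pairs in $\mathcal O$, that have the following properties.*

*For any noise satisfying Assumption 1, almost surely and for every choice of maximisers:*

*(a) $\liminf_nR_n(Kp)\ge(1-\varepsilon)\psi(K)P$.*

*(b) For each $k\le Kp$, no true pair and no mirror image of a true pair is a limit point of $(\tilde\alpha_k,\tilde\beta_k)$. Moreover $\liminf_n(\tilde A_k^2+\tilde B_k^2)>0$.*

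*The signal also satisfies:*

*(c) Any two components have asymptotic correlation at most $\varepsilon$ in modulus.*

*(d) If $S'$ is a sum of at most $p$ chirps and $\|S'-S\|_n\to0$, then $S'$ has the same components as $S$.*

*Proof.* See Appendix D, which uses Appendices B and C. ∎

Thus Assumptions 1–3 do not imply the consistency of any step. By (d), the failure is not caused by a lack of identifiability.

The construction has three parts.

- Appendix B gives a slow pursuit in an abstract space, in which each move stands for a large block of steps.
- Appendix C realises the inner products of these blocks by chirps, using the Gauss sums of many primes. The slow pursuit is reproduced if these chirps are fitted in a suitable order.
- Appendix D adds a small proportion of further components, which force the periodogram to choose that order.

The sequential LSE procedure instead minimises $\|y^k\|_n$ at step $k$, over $\xi\in[0,\pi]^2$ and $|A|,|B|\le M$.

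**Theorem 3.** *Theorems 1 and 2 also hold for the sequential LSEs, whenever $\sqrt{2P}\le M<\infty$.*

*Proof.* The proofs of Theorems 1 and 2 use the procedure only through Lemma 2 of Appendix A, which covers both procedures. ∎

## 4 Numerical Illustration

Table 1 evaluates the two bounds, rounded outwards. No simulation is involved.

| Number of steps | Lower bound $\psi(K)$ | Upper bound $1.03(1+3K)^{-\tau}$ |
|---|---|---|
| $p$ | 0.570 | 0.621 |
| $10p$ | 0.266 | 0.294 |
| $100p$ | 0.115 | 0.128 |
| $10^4p$ | 0.021 | 0.024 |

*Table 1: Worst limiting value of $R_n(Kp)/P$ over all $p$ and all signals satisfying Assumptions 2–4.*

Since $\psi(80000)>0.01$, even $80000\,p$ steps need not explain 99% of the power.

## 5 Conclusion

For almost all parameters, $p$ sequential steps remove a $p$-component chirp signal. For all parameters satisfying Assumptions 2–4, the best guarantee uniform in $p$ needs of order $p\,\delta^{-1/\tau}=p\,\delta^{-2.735\ldots}$ steps to leave a small fraction $\delta$ of the power. The order of the loss is due to keeping the earlier amplitudes fixed. In the limiting problem, refitting all amplitudes at each step leaves at most $P/K$ after $Kp$ steps (DeVore and Temlyakov, 1996).

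The value of $p$ in Theorem 2 is very large, and we have not tried to reduce it. The worst rate for a fixed $p$, and the exact value between the two bounds, remain open.

## Appendix A

Three lemmas lead to Theorem 1. The first collects known results. The *mean* of a sequence $f$ is $\lim_n\langle f,1\rangle_n$.

**Lemma 1.**

*(a) (Kundu and Nandi, 2008.) Under Assumption 1, $\sup_\xi|\langle X,e_\xi\rangle_n|\to0$ almost surely.*

*(b) (Weyl; see Green and Tao, 2012, Proposition 4.3.) For each $\delta>0$ there is an $N$ with the following property. If $|n^{-1}\sum_{t\le n}e^{2\pi i(at+bt^2)}|\ge\delta$, then for some integer $1\le q\le N$, $qa$ is within $N/n$ of an integer and $qb$ is within $N/n^2$ of an integer. In particular, $e_\xi$ has mean zero unless $\xi\in\pi\mathbb Q^2$, in which case it is periodic.*

*(c) (Gauss sums.) Let $q$ be an odd prime. Let $a,b$ be rationals whose denominators are powers of $q$, not both integers. Then the mean of $e^{2\pi i(at+bt^2)}$ has modulus at most $q^{-1/2}$, with equality for $(a,b)=(0,1/q)$. If $qa\in\mathbb Z$ and $b=1/q^2$, the mean is $1/q$.*

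By (b), $\langle f,g\rangle=\lim_n\langle f,g\rangle_n$ exists for finite combinations of the $e_\xi$. We identify two such combinations when their difference has norm zero. The dictionary

$$\mathcal D=\{\sqrt2\,\mathrm{Re}(\omega e_\xi):\ |\omega|=1,\ \xi\in[0,\pi]^2,\ \beta/\pi\notin\mathbb Q\}$$

is a symmetric set of unit vectors. A *pursuit* of $f_0$ is a sequence

$$f_{k+1}=f_k-c_kg_k,\qquad g_k\in\mathcal D,\qquad c_k=\langle f_k,g_k\rangle=\max_{g\in\mathcal D}\langle f_k,g\rangle .$$

It satisfies $\|f_{k+1}\|^2=\|f_k\|^2-c_k^2$.

**Lemma 2.** *Let Assumptions 2 and 4 hold, and fix a noise path with the property in Lemma 1(a). Use either the sequential ALSEs or the sequential LSEs with $\sqrt{2P}\le M<\infty$. Every sequence $n\to\infty$ has a subsequence along which, for some pursuit $(f_k)$ of $S$ and every $k$,*

$$\|y^k-X-f_k\|_n\to0,\qquad\text{and so}\qquad R_n(k)\to\|f_k\|^2 .$$

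*If $c_k>0$, then $\tilde\xi_{k+1}$ tends to a parameter pair of $g_k$, and $\tilde A_{k+1}^2+\tilde B_{k+1}^2\to2c_k^2$.*

*Proof.* We use induction on $k$, followed by a diagonal argument. Suppose that $\|y^k-X-f_k\|_n\to0$, where $f_k$ is a finite combination of elements of $\mathcal D$.

Put $F(\xi)=\langle f_k,e_\xi\rangle$. It vanishes when $\beta/\pi$ is rational, so

$$c:=\sup_{g\in\mathcal D}\langle f_k,g\rangle=\sqrt2\sup_{[0,\pi]^2}|F|.$$

By Lemma 1(a), $\langle y^k-f_k,e_\xi\rangle_n\to0$ uniformly in $\xi$. Write $\xi_n=\tilde\xi_{k+1}$, and pass to a subsequence on which $\langle f_k,e_{\xi_n}\rangle_n\to z$.

Suppose that $z\ne0$. Then $e_{\xi_n}$ has non-vanishing correlation with one of the finitely many exponentials $e_\zeta$ in $f_k$. By Lemma 1(b), along a further subsequence,

$$\xi_n=\xi+(a_n/n,\ b_n/n^2),\qquad \xi\in[0,\pi]^2\cap(\zeta+\pi\mathbb Q^2),\qquad(a_n,b_n)\to(a,b).$$

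Summation by parts gives $z=F(\xi)\int_0^1e^{-i(ax+bx^2)}dx$. Hence $\sqrt2|z|\le c$. Equality forces $a=b=0$ and $\sqrt2|F(\xi)|=c$, and then $\max_{t\le n}|e_{\xi_n}(t)-e_\xi(t)|\to0$.

For the ALSEs, maximality gives $\sqrt2|z|\ge c$. If $z=0$, then $c=0$ and the fitted chirp tends to zero. Otherwise equality holds, and the fitted chirp approaches $2\mathrm{Re}(F(\xi)e_\xi)$. This is $c\,g_k$ for a maximiser $g_k\in\mathcal D$.

For the LSEs, the fitted chirp $h_n=2\mathrm{Re}(\omega_ne_{\xi_n})$ maximises the gain $2\langle y^k,h\rangle_n-\|h\|_n^2$. We may assume that $\omega_n\to\omega$. The competitors $2\mathrm{Re}(F(\xi')e_{\xi'})$ have amplitude at most $\sqrt{2P}$, so the lower limit of the gain is at least $c^2$. If $z=0$, this forces $c=0$ and $\|h_n\|_n\to0$. Otherwise the gain tends to $2|z|^2-2|\omega-z|^2$. So $\sqrt2|z|=c$ and $\omega=z$, and we conclude as before. ∎

Let $u$ be the common value of the two sides of (2). Then $0.78<u<0.79$, and

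$$u^{2+\gamma}=\frac1{1+\gamma},\qquad u=\frac{\gamma(2+\gamma)}{(1+\gamma)^2},\qquad\gamma\Big(\frac1u-1+u^{1+\gamma}\Big)=1.\tag{3}$$

**Lemma 3.** *Let $f_0$ be a combination of elements of $\mathcal D$ whose coefficients have absolute sum at most $b_0$. Then every pursuit satisfies*

$$\|f_k\|^2\le1.03\,\|f_0\|^2\big(1+3k\|f_0\|^2/b_0^2\big)^{-\tau}.$$

*Proof.* Put $a_l=\|f_l\|^2$ and $b_l=b_0+\sum_{j<l}c_j$. We may assume that $a_k>0$. The coefficients of $f_l$ have absolute sum at most $b_l$. Hence, for $m\ge l$,

$$a_l=\langle f_l,f_m\rangle+\sum_{l\le j<m}c_j\langle f_l,g_j\rangle\le c_mb_l+c_l(b_m-b_l).\tag{4}$$

Let $a(x)$ interpolate the points $(b_l,a_l)$ linearly, so that its slope on $(b_l,b_{l+1})$ is $-c_l$. If $b_\infty<\infty$, then $a_l\le c_lb_l\to0$, and we put $a=0$ beyond $b_\infty$.

Take $x\in(b_l,b_{l+1})$ and $y\in(b_m,b_{m+1})$ with $y\ge x$. Subtracting $c_l(x-b_l)$ from (4) gives

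$$a(x)+xa'(y)+(y-x)a'(x)\le0.\tag{5}$$

Letting $m\to\infty$ gives the same for $y>b_\infty$. With $y=x$, (5) shows that $D(x)=xa(x)$ is non-increasing.

Consider the locally Lipschitz function

$$W(x)=\Big(\frac1u-1\Big)x^\gamma a(x)+ux^\gamma a(x/u)-\gamma u^{1+\gamma}\int_x^{x/u}v^{\gamma-1}a(v)\,dv .$$

By (3) and (5), almost everywhere,

$$W'(x)=x^{\gamma-1}\big[a(x)+xa'(x/u)+(x/u-x)a'(x)\big]\le0.$$

Let $\kappa=\gamma u^{1+\gamma}\int_1^{1/u}v^{\gamma-2}dv$. Then $\kappa\le1/u-1<u^2$. Put $\kappa'=1/u-1+u^2-\kappa>0$. Bounding $D(v)$ in the integral by $D(x)$ and by $D(x/u)$ gives

$$\kappa'x^{\gamma-1}D(x/u)\le W(x)\le\kappa'x^{\gamma-1}D(x).$$

Since $W$ is non-increasing, $x^{\gamma-1}D(x/u)\le b_0^{\gamma-1}D(b_0)$ for $x\ge b_0$. Using the monotonicity of $D$ when $b_k\le b_0/u$, we obtain in all cases

$$a_kb_k^\gamma\le u^{1-\gamma}a_0b_0^\gamma.\tag{6}$$

Next, $|a'(x)|\ge a(x)/x\ge a_kb_k/x^2$ on $(b_0,b_k)$. Therefore

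$$k=\int_{b_0}^{b_k}\frac{dx}{|a'(x)|}\le\frac{b_k^3-b_0^3}{3a_kb_k}\le\frac13\Big(\frac{b_k^2}{a_k}-\frac{b_0^2}{a_0}\Big).\tag{7}$$

Write $a_k^{2+\gamma}=(a_kb_k^\gamma)^2(a_k/b_k^2)^\gamma$ and apply (6) and (7). This gives the lemma with the constant $u^{(1-\gamma)(1-\tau)}$, which is less than $e^{0.25\times0.16\times0.64}<1.03$. ∎

*Proof of Theorem 1:* By the Cauchy–Schwarz inequality, we may take $b_0=\sqrt{pP}$ for $f_0=S$. The bound of Lemma 3 increases with $\|f_0\|^2$, which is at most $P$. The first assertion now follows from Lemma 2.

Under the additional hypothesis, Lemma 1(b) shows that each element of $\mathcal D$ is correlated with at most one component. So each step of a pursuit removes a largest remaining component exactly, and $f_p=0$. ∎

## Appendix B

We now construct the abstract slow pursuit. The vector $E_i$ will stand for the sum of a block of chirps, and $\nu_i$ for the relative size of that block. The use of self-similar residuals comes from Livshitz and Temlyakov (2003) and Klusowski and Siegel (2023). Since the block sizes are free here, the residuals can be read off from an explicit stationary covariance.

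**Lemma 4.** *Given $K$ and $\varepsilon$, there are non-zero vectors $E_0,\dots,E_m$ in a real Hilbert space and numbers $c_1>\dots>c_m>0$ with the following properties. Put $\nu_i=\|E_i\|^2$, $v_0=E_0/\sqrt{\nu_0}$ and $v_i=v_{i-1}-c_iE_i$. Then:*

*(a) $\langle v_{i-1},E_i\rangle=c_i\nu_i$ for $1\le i\le m$.*

*(b) $|\langle v_{i-1},E_j\rangle|$ and $|\langle v_i,E_j\rangle|$ are less than $c_i\nu_j$ for $1\le i\le m$, $0\le j\le m$, $j\ne i$.*

*(c) $\nu_1+\dots+\nu_m>K\nu_0$ and $\|v_m\|^2>(1-\varepsilon)\psi(K)$.*

*Proof.* **A covariance function.** Let $\lambda=1+\gamma/2$ and $x_0=\log(1/u)<1/4$. Let $H$ be the even function with

$$H(x)=\begin{cases}(1+\gamma)e^{\gamma x/2}-\gamma e^{\lambda x},&0\le x\le x_0,\\ \gamma e^{-\lambda x},&x>x_0.\end{cases}$$

Put $H_\pm=\gamma H/2\pm H'$. Then

$$H_-=\gamma e^{\lambda x},\quad H_+=-\gamma(1+\gamma)e^{\lambda x}(1-e^{-x})\qquad(0\le x\le x_0),$$

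$$H_-=\gamma(1+\gamma)e^{-\lambda x},\quad H_+=-\gamma e^{-\lambda x}\qquad(x>x_0).$$

By (2), these expressions agree at $x_0$. So $H$ is continuously differentiable on $(0,\infty)$, and there

$$0<H_-\le\gamma e^{\lambda x},\qquad-\gamma e^{-\lambda x}\le H_+\le0,\qquad0<H\le\gamma e^{-\lambda x}.\tag{8}$$

The last bound holds because $(e^{\lambda x}H)'=(1+\gamma)^2e^{(1+\gamma)x}(1-ue^x)\ge0$ on $[0,x_0]$. Also $H(0)=1$, and $H$ decreases on $(0,\infty)$ because $2H'=H_+-H_-<0$.

Since $H'(0+)=-\gamma/2$, we have, as distributions,

$$\lambda^2H-H''=\gamma\delta_0+(1+\gamma)^2e^{\gamma|x|/2}\mathbf 1_{|x|<x_0}.$$

Hence

$$(\lambda^2+\omega^2)\hat H(\omega)=\gamma+2(1+\gamma)^2\int_0^{x_0}e^{\gamma x/2}\cos\omega x\,dx .$$

Now $\int_0^{x_0}\cos\omega x\,dx\ge-x_0/\pi>-0.08$, and $\int_0^{x_0}(e^{\gamma x/2}-1)\,dx<0.02$. So the right side exceeds $1.15-9.34\times0.1>0$. Thus $H$ is positive definite.

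**The vectors.** Fix $\theta>0$ and a small $\Delta\in(0,x_0)$. Put $h_d=e^{-\theta d\Delta}H(d\Delta)$ and $z=h_1$. A product of positive definite functions is positive definite, so there are vectors $v_0,v_1,\dots$ with $\langle v_i,v_j\rangle=z^{i+j}h_{|i-j|}$. Choose $\nu_0>\gamma^2$ and put

$$E_0=\sqrt{\nu_0}\,v_0,\qquad c_{i+1}=z^ie^{-\lambda i\Delta},\qquad E_{i+1}=(v_i-v_{i+1})/c_{i+1}.$$

Then $\nu_{i+1}=(1-z^2)e^{2\lambda i\Delta}$. By (8), $|\langle v_i,E_0\rangle|\le\gamma\sqrt{\nu_0}\,c_{i+1}<c_{i+1}\nu_0$. For $i,j\ge0$,

$$\frac{\langle v_i,E_{j+1}\rangle}{c_{i+1}\nu_{j+1}}=e^{\lambda(i-j)\Delta}\,\frac{h_{|i-j|}-zh_{|i-j-1|}}{1-z^2}.\tag{9}$$

This equals 1 when $j=i$, which gives (a). We show that its modulus is less than 1 otherwise. As the $c_i$ decrease, this will give (b).

Put $z_0=e^{-\gamma\Delta/2}$. For $x\ge0$,

$$H(x+\Delta)-z_0H(x)=\int_0^\Delta e^{-\gamma(\Delta-v)/2}H_+(x+v)\,dv\in[-\gamma\Delta e^{-\lambda x},0].$$

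Since $H_+(0)=0$, the case $x=0$ gives $0\le z_0-H(\Delta)=O(\Delta^2)$. Therefore, uniformly in $d\ge1$,

$$|h_d-zh_{d-1}|\le(\gamma+O(\Delta))\,\Delta e^{-\lambda d\Delta}.$$

Also $1-z^2=(\gamma+2\theta+O(\Delta))\Delta$. So (9) has modulus less than 1 for all $j<i$, once $\Delta$ is small.

For $j>i$ we use

$$H(x)-z_0H(x+\Delta)=\int_0^\Delta e^{-\gamma v/2}H_-(x+v)\,dv\le e^{\lambda x}\big(1-z_0H(\Delta)\big).$$

The inequality holds because $H_-(x+v)\le e^{\lambda x}H_-(v)$ for $v\le x_0$. As $H(x+\Delta)\le H(\Delta)$, the inequality between the outer terms persists when $z_0$ is replaced by the smaller number $e^{-2\theta\Delta}H(\Delta)$. Taking $x=d\Delta$ gives

$$0<h_d-zh_{d+1}\le e^{(\lambda-\theta)d\Delta}(1-z^2).$$

So (9) lies in $(0,1)$.

**The count.** Take $m=\lfloor T/\Delta\rfloor$, and let $\Delta\to0$ and then $\theta\to0$. We get

$$\|v_m\|^2\to e^{-\gamma T},\qquad\nu_1+\dots+\nu_m\to\tau\big(e^{(2+\gamma)T}-1\big).$$

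Choose $T$ with $e^{(2+\gamma)T}$ slightly above $1+K\gamma^2/\tau=1+\gamma(2+\gamma)K$, and choose $\nu_0$ close to $\gamma^2$. This gives (c). ∎

## Appendix C

Fix the data of Lemma 4. We first reproduce the inner products of the $E_i$ by a convolution on a finite group, and then by chirps. The subsets of a finite set form a group under the symmetric difference $\triangle$.

**Lemma 5.** *Let $\delta>0$. There are disjoint finite sets $I_0,\dots,I_m$ with $\big||I_i|/|I_0|-\nu_i/\nu_0\big|\le\delta$, and a real function $\Phi$ on the group $\Gamma$ of subsets of $\bigcup I_i$, whose Fourier transform is strictly positive. The functions $T_i(\omega)=\sum_{a\in I_i}\Phi(\omega\triangle\{a\})$ satisfy:*

*(a) $T_i(\{b\})$ has the same value $T_{ji}$ for all $b\in I_j$, with $|T_{ji}-\langle E_i,E_j\rangle/\nu_j|\le\delta$ and $T_{ii}>1$.*

*(b) $|T_i(\omega)|\le\delta$ if $\omega$ is not a singleton.*

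*Proof.* Let

$$\Sigma_{ij}=\langle E_i,E_j\rangle/\sqrt{\nu_i\nu_j}+(\delta/2)\mathbf 1_{i=j}.$$

Choose $\varrho>0$ so that the eigenvalues of $\varrho\Sigma$ are below 1. Let $\Theta$ be $\varrho^{-1}$ times the ratio of the $N(0,\varrho\Sigma)$ density to the standard normal density on $\mathbb R^{m+1}$. It is a positive, even, rapidly decreasing Gaussian function.

Take $|I_i|=\lfloor N\nu_i\rfloor$ and independent uniform signs $\sigma_a$. Put

$$Z_i=|I_i|^{-1/2}\sum_{a\in I_i}\sigma_a,\qquad\sigma_\omega=\prod_{a\in\omega}\sigma_a,\qquad\Phi(\omega)=\mathbb E[\Theta(Z)\sigma_\omega].$$

The Fourier transform $\sum_\omega\Phi(\omega)\sigma_\omega$ equals $\Theta(Z)>0$. Moreover

$$T_i(\omega)=|I_i|^{1/2}\,\mathbb E[\Theta(Z)Z_i\sigma_\omega].$$

For $b\in I_j$, symmetry and the central limit theorem give, as $N\to\infty$,

$$T_i(\{b\})=(|I_i|/|I_j|)^{1/2}\,\mathbb E[\Theta(Z)Z_iZ_j]\to(\nu_i/\nu_j)^{1/2}\Sigma_{ij}.$$

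This proves (a).

Since $\Theta$ is even, $T_i(\emptyset)=0$. If $|\omega|\ge2$, average first over two of the signs in $\omega$. This produces a second difference of $\Theta(z)z_i$ with increments $O(N^{-1/2})$. That function has bounded second derivatives, so $T_i(\omega)=O(N^{-1/2})$ uniformly in $\omega$. ∎

Let $\mathcal Q$ be a finite set of primes $q\ge11$, each with a sign $\epsilon_q$. By Lemma 1(c), some unimodular multiple $\chi_q$ of $e^{2\pi it^2/q}$ has mean $\epsilon_qq^{-1/2}$. For $x\subset\mathcal Q$ put $g_x=\prod_{q\in x}\chi_q$. The mean of a product of sequences with coprime periods is the product of their means. Hence

$$G(x,y):=\langle g_x,g_y\rangle=\prod_{q\in x\triangle y}\epsilon_qq^{-1/2}.$$

Write $V$ for the group of subsets of $\mathcal Q$. To *visit* $x$ means to replace the current sequence $f$ by $f-\langle f,g_x\rangle g_x$.

**Lemma 6.** *There are constants $A>0$, $C\ge1$ and $0<\eta\le1$, depending only on $K$ and $\varepsilon$, such that the following holds for all powers of two $w$ and $J\ge C$. There exist*

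- *a signed set $\mathcal Q$, with $\sum_{q\in\mathcal Q}1/q$ as small as we please,*
- *disjoint non-empty sets $V_0,U_1,\dots,U_{mJ}\subset V$, where we put $U=\bigcup U_s$,*
- *a colouring $r:V\to\{1,\dots,w\}$ and levels $L_1,\dots,L_{mJ}\in[\eta,C]$,*

*with these properties:*

*(a) $L_s-L_{s+1}\ge\eta/J$, $|U|\ge(K+\eta)|V_0|$ and $|V|\le C|V_0|$. The eigenvalues of $G$ lie in $[1/C,C]$.*

*(b) For every $y\in V$, every $s$ and every colour, the sum of $|G(x,y)|$ over the $x\in U_s\setminus\{y\}$ of that colour is at most $C/(Jw)$.*

*(c) Start from $f^{\rm in}=A\sum_{x\in V_0}g_x$. In stage $s=1,\dots,mJ$, visit each element of $U_s$ once, in any order. Throughout stage $s$, including its end, $|\langle f,g_y\rangle|\le L_s+C/J$ for all $y\in V$. Also $\langle f,g_y\rangle\ge L_s-C/J$ for all unvisited $y\in U_s$.*

*(d) The final sequence satisfies $\|f^{\rm out}\|^2\ge(1-\varepsilon)\psi(K)\max\{\|f^{\rm in}\|^2,A^2|V_0|\}$.*

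*Proof.* Put $A=\nu_0^{-1/2}$ and apply Lemma 5 with a small $\delta$. Below, constants in $O(\delta)$ depend only on the data of Lemma 4. Constants in $O(1/J)$ and $O(J^{-2})$ may also depend on $\delta$.

**The primes.** Let $b$ be the real function on $\Gamma$ with $\hat b=\log\hat\Phi$. Then $\Phi=\exp(b)$ in the convolution algebra. Put $\Lambda=e^{\|b\|_1}$.

Let $Y$ be the group $(\mathbb Z/2)^{\log_2(Jw)}$, labelled by $\{1,\dots,J\}\times\{1,\dots,w\}$. On $\Gamma\times Y$ put $b'(\omega,\zeta)=b(\omega)/(Jw)$. Writing $\delta_0$ for the unit of convolution, we have

$$\big(\exp(b')-\delta_0\big)(\omega,\zeta)=\frac{(\Phi-\delta_0)(\omega)}{Jw},\qquad\exp(|b'|)-\delta_0\le\frac{\Lambda-1}{Jw}.\tag{10}$$

To each $h\in\Gamma\times Y$ attach a non-empty finite set of primes exceeding $Q$, for which $\sum q^{-1/2}$ is within $Q^{-1/2}$ of $|b'(h)|$. These sets can be taken disjoint, because $\sum q^{-1/2}$ diverges. Give these primes the sign of $b'(h)$, or either sign if $b'(h)=0$, and write $h(q)=h$. Let $\mathcal Q$ be the union. As $Q\to\infty$,

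$$\sum_{\mathcal Q}q^{-1/2}\to\|b\|_1,\qquad\sum_{\mathcal Q}q^{-1}\to0.$$

The eigenvalues of $G$ are the products $\prod(1\pm q^{-1/2})$, so they are bounded as required in (a).

The map $x\mapsto\sum_{q\in x}h(q)$ is a homomorphism of $V$ onto $\Gamma\times Y$. Write it as $(\omega(x),j(x),r(x))$, which defines the colouring. For $0\le i\le m$ let

$$V_i=\{x:\omega(x)=\{a\}\text{ for some }a\in I_i\},\qquad U_{i,j}=\{x\in V_i:j(x)=j\}.$$

List the $U_{i,j}$ with $i\ge1$ in lexicographic order as $U_1,\dots,U_{mJ}$, and write $i(s)$ for the first index of $U_s$. Since $|V_i|/|V|=|I_i|/|\Gamma|$, the bounds on $|U|$ and $|V|$ follow from Lemma 4(c).

Sum $G(\cdot,y)$ over the fibres of the homomorphism. The result is the convolution of the measures $\delta_0+\epsilon_qq^{-1/2}\delta_{h(q)}$, translated by the image of $y$. As $Q\to\infty$, this convolution tends to $\exp(b')$. The corresponding one for $|G|$ tends to $\exp(|b'|)$. So for large $Q$, (10) gives (b) with $\Lambda$ in place of $C$. It also gives

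$$\Big|\sum_{x\in U_{i,j}\setminus\{y\}}G(x,y)-\frac{t_i(y)}J\Big|\le\frac1{J^2},\qquad t_i(y):=T_i(\omega(y))-\mathbf 1_{V_i}(y).\tag{11}$$

**The levels.** Define recursively

$$\Psi_s(y)=A\,T_0(\omega(y))-\frac1J\sum_{s'<s}L_{s'}\,t_{i(s')}(y),$$

where $L_s$ is the value of $\Psi_s$ on $V_{i(s)}$. This value is constant by Lemma 5(a).

If $i(s+1)=i(s)=i$, then $L_{s+1}=(1-(T_{ii}-1)/J)L_s$. Induction on $i$, with Lemma 4(a), now gives $L_s=c_{i(s)}+O(\delta)$ uniformly in $J$. As $T_{ii}>1$ and the $c_i$ decrease strictly, the assertions about the levels hold for small $\delta$.

Let $s$ correspond to $(i,j)$, and put $\bar v=v_{i-1}-\frac{j-1}Jc_iE_i$. This is a convex combination of $v_{i-1}$ and $v_i$. For $y\in V_l$ with $l\ne i$,

$$\Psi_s(y)=\langle\bar v,E_l\rangle/\nu_l+c_l\mathbf 1_{1\le l<i}+O(\delta).\tag{12}$$

Outside $\bigcup V_l$, Lemma 5(b) gives $\Psi_s=O(\delta)$.

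**The visits.** Let $\varphi_x$ be the coefficient subtracted when $x$ is visited. Put

$$\varphi^*(y)=\langle f,g_y\rangle+\varphi_y\mathbf 1_{y\text{ visited}}=\langle f^{\rm in},g_y\rangle-\sum_{x\ne y,\ x\text{ visited}}\varphi_xG(x,y).$$

Let $D_s$ be $\max_y|\varphi^*(y)-\Psi_s(y)|$ at the start of stage $s$. Let $D'_s$ be the largest value of this maximum during the stage. Then $|\varphi_x-L_s|\le D_s'$ for $x\in U_s$. By (b) and (11),

$$D_1\le\frac AJ,\qquad D_s'\le D_s+\frac\Lambda J(L_s+D_s'),\qquad D_{s+1}\le D_s+\frac\Lambda JD_s'+\frac{L_s}{J^2}.$$

For $J\ge2\Lambda$ these imply $D_{s+1}\le(1+2\Lambda/J)D_s+O(J^{-2})$. There are $mJ$ stages, so all $D_s$ and $D'_s$ are $O(1/J)$.

During stage $s$, with $i=i(s)$, the value of $\langle f,g_y\rangle$ is therefore as follows, up to $O(1/J)$.

- It is $L_s$ for unvisited $y\in V_i$.
- It is $O(\delta)$ for visited $y\in V_i$, and for $y\notin\bigcup V_l$.
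- It is $\langle\bar v,E_l\rangle/\nu_l+O(\delta)$ for $y\in V_l$ with $l\ne i$, by (12).

By Lemma 4(b), $|\langle\bar v,E_l\rangle|/\nu_l$ is less than $c_i$ by a fixed margin. This proves (c) for small $\delta$.

Finally, $\|f^{\rm out}\|^2=\|f^{\rm in}\|^2-\sum\varphi_x^2$. Up to $O(\delta)+O(1/J)$,

$$\frac{\|f^{\rm in}\|^2}{A^2|V_0|}=1,\qquad\frac{\sum\varphi_x^2}{A^2|V_0|}=\sum_{i=1}^mc_i^2\nu_i=1-\|v_m\|^2 .$$

So (d) follows from Lemma 4(c), on fixing $\delta$ small and then $C$ large. ∎

## Appendix D

One more lemma is needed, to rule out all the chirps that the construction does not use. A *rational chirp* is a sequence $e^{2\pi i(at+bt^2)}$ with $a,b\in\mathbb Q$.

Given $\ell$ and $w$, take a prime $q_0>4(\ell+w)^2$ and put $\mu=1/q_0$. Define

$$a_j(t)=e^{2\pi ijt/q_0}\quad(1\le j\le\ell),\qquad d_r(t)=-e^{2\pi i(rt/q_0+t^2/q_0^2)}\quad(1\le r\le w).$$

Each family is orthonormal, and $\langle d_r,a_j\rangle=-\mu$ by Lemma 1(c). The next lemma verifies the exact recovery condition of Tropp (2004).

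**Lemma 7.** *Let $\mathcal Q'$ be a finite signed set of primes $q\ge11$ not containing $q_0$. Let $\mathcal S$ consist of all $a_jg_x$ and $d_rg_x$ with $x\subset\mathcal Q'$. Then $\mathcal S$ is linearly independent. If a rational chirp $h$ is not a multiple of an element of $\mathcal S$, the coefficients of its projection on $\operatorname{span}\mathcal S$ have absolute sum less than 1. Consequently*

$$|\langle F,h\rangle|<\max_{g\in\mathcal S}|\langle F,g\rangle|\qquad\text{for }0\ne F\in\operatorname{span}\mathcal S .$$

*Proof.* By partial fractions, $h=\prod_qh_q$, where $h_q$ is a rational chirp whose denominators are powers of the prime $q$. Inner products factor over the primes. The set $\mathcal S$ is a product of local sets: $\{1,\chi_q\}$ for $q\in\mathcal Q'$, the $a_j$ and $d_r$ for $q_0$, and $\{1\}$ for all other primes. So the projection is the product of the local projections, and the absolute sums of their coefficients multiply.

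Let $q\in\mathcal Q'\cup\{q_0\}$, and let its local set have $N$ elements. Then $(2N-1)q^{-1/2}<1$. Distinct local elements have inner products at most $q^{-1/2}$ in modulus, so they are linearly independent. If $h_q$ is a multiple of a local element, the local sum is 1. Otherwise Lemma 1(c) and the normal equations bound it by

$$\frac{Nq^{-1/2}}{1-(N-1)q^{-1/2}}<1.$$

For any other prime, the local sum is the modulus of the mean of $h_q$. This is less than 1 unless $h_q$ is constant. ∎

*Proof of Theorem 2:* It is enough to obtain (a) with $3\varepsilon$ in place of $\varepsilon$.

**Step 1: Reduction to periodic sequences.** Fix $\xi_0=(\alpha_0,\beta_0)\in\mathcal O$ with $\beta_0/\pi$ irrational. For a periodic sequence $F$ put

$$\iota(F)=\sqrt2\,\mathrm{Re}(e_{\xi_0}F).$$

By Lemma 1(b), $\langle\iota(F),\iota(F')\rangle=\mathrm{Re}\langle F,F'\rangle$. Also, every real chirp is either orthogonal to the range of $\iota$, or equal to $\iota(h)$ for a multiple $h$ of a rational chirp.

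Below, $(\ell+w)/q_0$ and $\sum_{\mathcal Q'}1/q$ will be as small as we please. Then the chirps $\iota(\omega g)$, with $g\in\mathcal S$ and $|\omega|=1$, belong to $\mathcal D$ and have parameters in $\mathcal O$. Distinct elements of $\mathcal S$ give distinct pairs, and have inner products at most $\varepsilon$ in modulus. So for $F\in\operatorname{span}\mathcal S$, the signal $\iota(F)$ satisfies Assumptions 2 and 4 and property (c). Its total power $P$ is the larger of $\|F\|^2$ and the sum of the squared moduli of the coefficients of $F$.

Call the inner product of the current residual with $g\in\mathcal S$ the *score* of $g$. By Lemma 7, as long as the residual is non-zero, every pursuit of $\iota(F)$ corresponds to the following rule. Select an element of $\mathcal S$ whose score has the largest modulus, and subtract that element multiplied by its score.

**Step 2: The signal.** Let $\mathcal R$ be a further finite set of primes $q\ge11$, all with positive sign. Put

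$$\sigma=\sum_{q\in\mathcal R}q^{-1/2},\qquad\mu_1=\max_{q\in\mathcal R}q^{-1/2},\qquad\rho=\sigma^{-1}\sum_{q\in\mathcal R}\chi_q .$$

Then $\rho$ has mean 1. For $\emptyset\ne z\subset\mathcal R$,

$$0\le\langle1,g_z\rangle\le\mu_1,\qquad0\le\langle\rho,g_z\rangle\le\sigma^{-1}|z|\mu_1^{|z|-1}+\mu_1^{|z|}\le\sigma^{-1}+\mu_1.\tag{13}$$

The parameters are chosen in this order:

1. $\mathcal R$, with $\sigma$ large and $\sum_{\mathcal R}1/q$ small;
2. a large power of two $w$, and then a large $\ell$;
3. a large prime $q_0\notin\mathcal R$, so that $\vartheta:=1/w+\ell\mu\le1$ is small;
4. a large power of two $J$;
5. the objects of Lemma 6, with $\mathcal Q$ disjoint from $\mathcal R\cup\{q_0\}$.

Take $\mathcal Q'=\mathcal Q\cup\mathcal R$. In Steps 2 and 3, implied constants depend only on $K$ and $\varepsilon$.

For $x\in V$, call the $a_jg_x$ *main* elements and the $d_rg_x$ *triggers*. Let $(g_x^*)$ be the basis dual to $(g_x)_{x\in V}$ in their span. Put

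$$d'_r=d_r-\frac1{w-1}\sum_{r'\ne r}d_{r'}.$$

This is orthogonal to every $a_j$. Define

$$F=F^{\rm main}+\rho F^{\rm tr},\qquad F^{\rm main}=\sum_{j=1}^\ell a_jf^{\rm in},\qquad F^{\rm tr}=\sum_{y\in U}\kappa_y\,d'_{r(y)}g_y^* .$$

Here, with $N_s=(1+\mu/2)L_s$, the coefficient for $y\in U_s$ is

$$\kappa_y=N_s+\ell\mu\langle f^{\rm in},g_y\rangle+\sum_{s'<s}\sum_{x\in U_{s'}}G(x,y)\big[N_{s'}\mathbf 1_{r(x)=r(y)}-\ell\mu(L_{s'}+\mu N_{s'})\big].\tag{14}$$

By Lemma 6, $\kappa_y=O(1)$.

All scores are real. Initially, $a_jg_y$ has score $\langle f^{\rm in},g_y\rangle$. For $y\in U$, the trigger $d_{r(y)}g_y$ has score $\kappa_y-\ell\mu\langle f^{\rm in},g_y\rangle$. All other triggers have score $O(\vartheta)$.

**Step 3: The course of every pursuit.** A *round at $x$* consists of selecting $d_{r(x)}g_x$, with some score $\theta_x$, and then selecting $a_1g_x,\dots,a_\ell g_x$ in any order.

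Suppose that before the round each $a_jg_y$ has score $\varphi(y)$. Selecting the trigger changes this to $\varphi(y)+\mu\theta_xG(x,y)$. Selecting $a_jg_x$ then changes it to $\varphi(y)-\varphi(x)G(x,y)$, and does not affect the main elements with other indices $j$. So a round acts on the main scores exactly as a visit to $x$ in Lemma 6. It changes the score of $d_rg_y$ by

$$-G(x,y)\big[\theta_x\mathbf 1_{r(x)=r}-\ell\mu(\varphi(x)+\mu\theta_x)\big].\tag{15}$$

*Claim.* Every pursuit begins with one round at each $x\in U_1$, then one at each $x\in U_2$, and so on up to $U_{mJ}$. Moreover $|\theta_x-N_s|\le1/J$ for $x\in U_s$.

Suppose that this has held up to some moment of stage $s$, possibly inside a round. Then the following hold at that moment, with a constant $C_1$ depending only on $K$ and $\varepsilon$.

(i) If $y\in U_{s'}$, $s'\ge s$, and the round at $y$ has not begun, then the score of $d_{r(y)}g_y$ is within $C_1\vartheta(1+s'-s)/J$ of $N_{s'}$.

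(ii) Every other trigger has score at most $C_1\vartheta$ in modulus.

(iii) Every element $g\,g_z$, with $g$ a main element or a trigger and $\emptyset\ne z\subset\mathcal R$, has score at most $C_1(\sigma^{-1}+\mu_1)$ in modulus.

To prove (i), compare (14) with (15). In a completed stage, $\theta_x$ and $\varphi(x)$ are within $O(1/J)$ of the values used in (14). By Lemma 6(b), each such stage leaves a discrepancy $O(\vartheta/J^2)$, and there are at most $mJ$ of them. The rounds of the current stage contribute $O(\vartheta/J)$. So does each of the $s'-s$ remaining stages in (14).

For (ii), the score was $O(\vartheta)$ initially, or was zero just after the trigger was selected. Rounds at $x\ne y$ change it by $O(\vartheta)$ in total, and the main elements at $y$ change it by $O(\ell\mu)$.

For (iii), the residual is $F'+(\rho-1)F^{\rm tr}$, where $F'$ is a combination of main elements and triggers. The score of $g\,g_z$ is

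$$\langle F',g\rangle\langle1,g_z\rangle+\langle F^{\rm tr},g\rangle\langle\rho-1,g_z\rangle .$$

Here $\langle F',g\rangle$ is the score of $g$, which is $O(1)$, and $\langle F^{\rm tr},g\rangle=O(1)$. Now apply (13).

Choose the parameters so that $C_1\vartheta\le\eta/(4m)$ and $C_1(\sigma^{-1}+\mu_1)\le\eta/4$. Then the scores in (ii) and (iii) are at most $\eta/4$ in modulus, and those in (i) are positive. For $s'=s$ they are within $\eta/(4J)$ of $N_s$. For $s'>s$ they are at most $N_s-\eta/(2J)$, by Lemma 6(a).

Between rounds, the main scores are at most $L_s+C/J$ in modulus, by Lemma 6(c). For large $J$ this is less than $N_s-1/J$. So the next selection is a trigger from (i) with $s'=s$, and its score is within $1/J$ of $N_s$.

Inside the round at $x$, the unselected $a_jg_x$ have score at least $(1+\mu)L_s-O(1/J)$. All other main scores are at most $L_s+O(1/J)$ in modulus. This follows from Lemma 6(c), and from $|G(x,y)|\le C/J$ for $y\ne x$. All remaining scores are at most $(1+\mu/2)L_s+1/J$ in modulus. For large $J$, the round is therefore completed before anything else is selected. The claim follows by induction.

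**Step 4: Counting.** Constants may now also depend on $\mathcal R$ and $w$, but not on $\ell$.

The sequence $F$ is a combination of $p=(\ell+O(1))|V_0|$ elements of $\mathcal S$. These are the $a_jg_x$ with $x\in V_0$, and some of the $d_rg_x\chi_q$ with $q\in\mathcal R$. None of them is selected in the $(\ell+1)|U|$ steps described by the claim. By Lemma 6(a), $(\ell+1)|U|\ge Kp$ for large $\ell$.

The term $\rho F^{\rm tr}$ is orthogonal to $F^{\rm main}$. By the eigenvalue bound in Lemma 6(a), its squared norm and the sum of its squared coefficients are both $O(|V_0|)$. Hence

$$P=\ell\max\{\|f^{\rm in}\|^2,A^2|V_0|\}+O(|V_0|).$$

Write $\varphi_x$ for the value of $\varphi(x)$ when the round at $x$ begins. Since $\ell\mu\le1$, the rounds reduce the squared norm of the residual by

$$\sum_{x\in U}\big[\theta_x^2+\ell(\varphi_x+\mu\theta_x)^2\big]=\ell\sum_{x\in U}\varphi_x^2+O(|V_0|).$$

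So after $Kp$ steps the squared norm is at least $\ell\|f^{\rm out}\|^2-O(|V_0|)$. By Lemma 6(d), this is at least $(1-2\varepsilon)\psi(K)P$ for large $\ell$.

**Step 5: Assumption 3 and identifiability.** Let $\mathcal L$ be the complex span of the $p$ elements that make up $F$. There are finitely many lists of $Kp$ selections from $\mathcal S$. For each list, the residuals depend continuously on the starting point, and the starting points for which the list obeys the rule of Step 1 form a closed set.

Hence, for $\tilde F\in\mathcal L$ close to $F$, every list that obeys the rule for $\tilde F$ also obeys it for $F$. Such a list avoids the $p$ true elements, uses non-zero scores, and leaves a squared norm of at least $(1-3\varepsilon)\psi(K)P$. By Lemma 2, the signal $S=\iota(\tilde F)$ satisfies (a) and (b).

There are countably many sets of at most $p$ rational chirps. Outside a null subset of $\mathcal L$, therefore, $\tilde F$ has two properties. Its $p$ coefficients have distinct non-zero moduli, which gives Assumption 3 after relabelling. Also, it lies in the span of such a set only if that span contains all of $\mathcal L$. Choose such an $\tilde F$ close to $F$.

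Let $S'$ be as in (d). By Step 1, discarding the components of $S'$ that are orthogonal to the range of $\iota$ leaves a representation of $\tilde F$ by at most $p$ rational chirps. Their span contains $\mathcal L$. So there are exactly $p$ of them, nothing was discarded, and each lies in $\mathcal L$. By Lemma 7, each is a multiple of an element of $\mathcal S$. Since $\mathcal S$ is linearly independent, the two representations coincide. This proves (d). ∎
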